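\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\plain}[1]{\langle #1\rangle}

\title{The Complexity of Reusing Learned Clauses and Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much the clauses learned on a formula can help in refuting it
after $k$ unit clauses are added. The hint may be any set of implied clauses
over the variables of the formula, chosen with unlimited computation before
the change is known. One clause per change always suffices. We prove, without
complexity assumptions, that for resolution this table is optimal in the worst
case. For every fixed $k$ there are formulae of size $O(n\log^4 n)$ with
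$\binom nk$ changes such that, whichever $h$ clauses are stored, at least
$\binom nk-h$ changes require refutations of length $2^{\Omega(n)}$. The
construction carries over to every proof system that has hard 3-CNF formulae
and two standard closure properties. We also consider 0--1 programs of size
$N$, with valid inequalities as hints. For fixed $k$, the worst-case number of
inequalities needed for polynomial cutting planes refutations is $N^{k-1}$, up
to a polylogarithmic factor.
\end{abstract}

\section{Introduction}

Solvers are often run on many variants of one instance, and try to carry their
work from one run to the next. An incremental satisfiability solver receives a
formula once, is queried under different sets of unit clauses, and keeps the
clauses it learns \cite{ES03}. An integer programming solver can keep its cuts
when some variables are fixed.

Liberatore \cite{Lib04} studied whether such hints make a modified instance
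easier. He allowed the hint to be any data structure of polynomial size. If
the number of changes is unbounded, no such hint makes satisfiability
polynomial unless the polynomial hierarchy collapses. If it is a constant $k$,
a table of all answers does. His conclusions observe that a solver is unlikely
to produce this table by accident, that the information a solver does produce
is difficult to analyze, and that proof complexity appears to be of little use
for the purpose.

This leaves room for a much better positive result. The table for $k$ added
unit clauses has about $N^k$ entries, where $N$ is the size of the formula. A
learned clause, unlike an entry, may capture a reason for failure that is
common to many changes. A few well chosen clauses could then replace the whole
table.

In this paper we use proof complexity to show that in general they cannot. We
do not fix a solver or a learning scheme. The hint is any set of constraints
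that hold in all solutions of the original instance and contain no new
variables. For every fixed $k$, the results are as follows.

\begin{description}
\item[clauses:] there are formulae of size $O(n\log^4 n)$ with $\binom nk$
changes, for which $h$ stored clauses leave all but $h$ changes exponentially
hard for resolution. Not one entry of the table can be saved. The same
construction transfers hardness in stronger systems, such as extended
resolution, provided that they have hard formulae at all.

\item[inequalities:] $O(N^{k-1})$ stored inequalities always give short
cutting planes refutations. On some programs
$\Omega(N^{k-1}/\log^{4(k-1)}N)$ are needed, whatever their coefficients.
\end{description}

The bounds for resolution and cutting planes are unconditional. It matters
that the formulae have nearly linear size, since a formula as large as the
table could simply contain a separate hard instance for each change.

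The negative results of compilability \cite{CDLS02} and of its parameterized
version \cite{Che05} cover arbitrary data structures, but rest on complexity
assumptions and do not determine the size of the hint for a given $k$. The
closest unconditional results concern formulae compiled so that a weak form of
inference becomes complete \cite{dV94}. Gwynne and Kullmann \cite{GK13} prove
exponential bounds, without new variables, for generalized unit propagation
and for resolution of bounded width. Bessiere et al.\ \cite{BKNW09} allow new
variables, and consider unit propagation. In both cases the number of assigned
variables is unbounded. Jeroslow \cite{Jer75} and Kaibel and Weltge
\cite{KW15} bound the number of inequalities that describe a set of integer
points outright. We know of no earlier tight bound for a constant number of
changes in which the hint may be followed by an unrestricted resolution or
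cutting planes refutation.

Our construction borrows three ideas. Values are split into shares, so that
few variables reveal nothing about them, as in the private circuits of Ishai,
Sahai and Wagner \cite{ISW03}. Sums are checked by the parity constraints of
Tseitin \cite{Tse68}. Long clauses are removed by substituting parities for
variables and restricting at random, an argument of Alekhnovich and Razborov
(see \cite{Ben09}). We combine them into an encoding in which a valid clause
is worth no more than one clause on the changeable variables, plus a
logarithmic number of original clauses. An argument on random walks extends
this to inequalities.

\section{Propositional Satisfiability}

A formula is a set of clauses, and its size is the number of occurrences of
literals. No clause contains a variable twice, and the clauses of a 3-CNF have
one to three literals. A clause is \emph{valid} for $F$ if it contains only
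variables of $F$ and is true in all models of $F$. We distinguish a set $A$ of
\emph{changeable} variables. An assignment to $A$ is \emph{feasible} if it
extends to a model.

We write $\Res(\Gamma)$ for the least number of clauses in a resolution
refutation of $\Gamma$, weakening being allowed. A \emph{restriction} gives
values to some variables and renames the others injectively, possibly negating
them. Restrictions do not increase $\Res$.

A run of a clause learning solver on an unsatisfiable formula yields a
resolution refutation of length polynomial in the running time \cite{BKS04}.
Stored models, variable scores and phases only guide the search for this
refutation. A lower bound on $\Res$ therefore holds whatever information of
this kind is kept along with the clauses.

\subsection{Tables}

The table can be written as a set of valid clauses. For all literals
$l_1,\ldots,l_k$ that are consistent with each other but not with $F$, store
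$\neg l_1\vee\cdots\vee\neg l_k$. If $F$ has size $N$, these are at most
$(2N)^k$ clauses. With them, every unsatisfiable addition of $k$ unit clauses
is refuted in at most $k$ resolution steps.

A first attempt at a lower bound is the following. Let $G$ be an unsatisfiable
3-CNF over variables $X$. Let $B$ be a circuit of fan-in two with inputs $A$
and output gate $o$, which is not constantly 1. Take a variable for each gate,
and define
\[
\Phi(B,G)=\{\mbox{the clauses defining the gates of }B\}
\cup\{\neg o\vee c \mid c\in G\}.
\]
This formula is satisfiable, and its clauses have at most four literals. An
assignment $\alpha$ to $A$ is feasible if and only if $B(\alpha)=0$. When
$B(\alpha)=1$, evaluating the gates leaves $G$, which we can choose to be
hard.

The attempt fails because $\neg o$ is valid, and this single clause makes $G$
irrelevant. The reduction $a\vee G$ of \cite{Lib04} is defeated in the same
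way by the clause $a$. We need to encode $\Phi(B,G)$ so that facts like
$\neg o$ cannot be stated with few clauses.

\subsection{Short Clauses}

We first deal with clauses that contain at most $t$ variables outside $A$. Let
$\Phi$ be any satisfiable formula over $V\supseteq A$ with at most four
literals per clause, and let $m=5t+2$. We define a system of constraints
$\Psi$, made of three parts.

\begin{description}
\item[shares.] Each $v\in V$ has $m$ new variables $v^1,\ldots,v^m$. They
represent the value $\hat v=v^1\oplus\cdots\oplus v^m$.

\item[chains.] Each $a\in A$ is also a variable of $\Psi$, and has new
variables $p_{a,1},\ldots,p_{a,m-1}$. Writing $p_{a,0}$ for $a$ and $p_{a,m}$
for the constant 0, we require
\[
p_{a,j-1}=a^j\oplus p_{a,j}\qquad(1\le j\le m).
\]

\item[grids.] For a literal $l$ on the variable $v$, let $f_l^j=v^j$, except
that $f_l^m=v^m\oplus1$ if $l$ is positive. Each clause
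$c=l_1\vee\cdots\vee l_r$ of $\Phi$ has its own copy of the grid
$\{1,\ldots,m\}^r$, in which two nodes are adjacent if they differ by one in
one coordinate. Each edge is a new variable. The \emph{charge} of the node
$(j_1,\ldots,j_r)$ is the product $f_{l_1}^{j_1}\cdots f_{l_r}^{j_r}$. At each
node, we require the sum modulo 2 of the incident edges to equal the charge.
\end{description}

Every constraint has at most 12 variables. Recall that, in a connected graph,
edge values with prescribed parities at the nodes exist if and only if these
parities have even sum. Modulo 2, the total charge of the grid of $c$ is
\[
\prod_{s=1}^r\bigl(f_{l_s}^1\oplus\cdots\oplus f_{l_s}^m\bigr),
\]
which is 1 exactly when the represented values falsify $c$. An assignment to
the shares thus extends to a model of $\Psi$ if and only if it represents a
model of $\Phi$. The chains force $a=\hat a$. As a result, $\Psi$ and $\Phi$
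have the same feasible assignments.

For any assignment $u$ to $V$, its \emph{plain encoding} $\plain u$ sets
$v^m=u(v)$ for $v\in V$, sets $p_{a,j}=u(a)$ for $a\in A$ and $0\le j<m$, and
sets all other shares and all edges to 0. It satisfies every constraint of
$\Psi$, except possibly those at the corners $(m,\ldots,m)$ of the grids. It
satisfies the corner constraint of $c$ if and only if $u$ satisfies $c$.

Let now $T$ be a set of at most $t$ variables of $\Psi$ outside $A$. Let
$\Phi_T$ be the set of clauses whose grids have an edge in $T$, so that
$|\Phi_T|\le t$. We say that a share $v^j$ uses the index $j$, and that an
edge uses the coordinates of its endpoints, which take at most five values.
Since $m-1>5t$, we can fix an index $j^*<m$ that no share or edge in $T$ uses.

Given assignments $\alpha$ to $A$ and $u$ to $V$, let $[\alpha,u]$ be the
assignment to $A\cup T$ that agrees with $\plain u$, except that
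$p_{a,j}=\alpha(a)$ for $j<j^*$. In particular, it agrees with $\alpha$ on
$A$. Note that $[u|_A,u]$ agrees with $\plain u$ on all of $A\cup T$. The next
lemma says that $\alpha$ and $u$ need not be related at all.

\begin{lemma}\label{mix}
If $\alpha$ is feasible and $u$ satisfies $\Phi_T$, then $[\alpha,u]$ extends
to a model of $\Psi$.
\end{lemma}

\begin{proof}
Let $w$ be a model of $\Phi$ extending $\alpha$. For each $v\in V$ set
\[
v^m=u(v),\qquad v^{j^*}=u(v)\oplus w(v),
\]
and set the other shares to 0. These shares represent $w$. They agree with
$[\alpha,u]$, because $T$ has no share of index $j^*$. The chains are
satisfied by $p_{a,j}=a^{j+1}\oplus\cdots\oplus a^m$. This value is
$w(a)=\alpha(a)$ for $j<j^*$ and $u(a)$ for $j^*\le j<m$, as required.

It remains to choose the edges so that those in $T$ are 0. Every grid has even
total charge, since $w$ satisfies $\Phi$. This settles the clauses outside
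$\Phi_T$.

Let $c\in\Phi_T$. A node of charge 1 in its grid has all coordinates in
$\{j^*,m\}$. The corner $(m,\ldots,m)$ has charge 0, because $u$ satisfies
$c$. All nodes of charge 1 therefore lie in the set $Z$ of nodes having some
coordinate equal to $j^*$. This set induces a connected graph, being a union
of connected slices that all contain $(j^*,\ldots,j^*)$. We can thus satisfy
the constraints of the grid using only edges inside $Z$, and setting the
others to 0. Every edge inside $Z$ uses the index $j^*$, and so is not in $T$.
\end{proof}

\subsection{Arbitrary Clauses}

Let $M\ge1$ be a bound on the number of stored clauses, and set
\[
t=\lceil 15\ln(16M)\rceil .
\]
We obtain a formula $F$ from $\Psi$ as follows. Each variable $y\notin A$ is
replaced by $y_1\oplus\cdots\oplus y_5$; we call these five new variables the
\emph{block} of $y$. Each constraint is then written as a set of clauses, one
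for each assignment to its variables that violates it. The clauses of $F$ have
at most 60 literals. The size of $F$ is $O(\log^4(2M))$ times that of $\Phi$,
and the feasible assignments are unchanged.

A \emph{thinning} $\rho$ gives values to four variables in each block. The
parity of the block of $y$ becomes a literal on the fifth, which we rename
$y$. Under $\rho$, every model of $\Psi$ corresponds to a model of $F$.
Therefore, if $\lambda$ is valid for $F$, its restriction $\lambda|\rho$ is
valid for $\Psi$. In a \emph{random} thinning, the four variables and their
values are chosen uniformly, and independently for different blocks.

The following definition formalizes what a stored constraint is worth.

\begin{definition}
Let $\lambda$ be a constraint on the variables of $F$. A \emph{shadow} of
$\lambda$ under $\rho$ is a constraint $\lambda^*$ on $A$ such that:
\begin{enumerate}
\item every feasible assignment satisfies $\lambda^*$;
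\item for some set $\Phi_\lambda$ of at most $t$ clauses of $\Phi$, whenever
$u$ satisfies $\Phi_\lambda$ and $\lambda^*$, the plain encoding $\plain u$
satisfies $\lambda|\rho$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{clause-shadow}
For every set $H$ of at most $M$ valid clauses of $F$, there is a thinning
under which each member of $H$ has a shadow that is a clause or the constant
true.
\end{lemma}

\begin{proof}
A random thinning makes a given literal of a block true with probability
$2/5$. A clause that meets more than $t$ blocks is left unsatisfied with
probability at most $(3/5)^t<1/M$. Some thinning $\rho$ therefore satisfies
all such clauses of $H$. A clause satisfied by $\rho$ has the shadow true.

For any other $\lambda\in H$, the clause $\lambda|\rho$ is valid for $\Psi$
and has its variables in $A\cup T$, with $|T|\le t$. Let
$\Phi_\lambda=\Phi_T$. In $[\alpha,u]$, each variable is 0, a coordinate of
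$\alpha$, or a coordinate of $u$. The value of $\lambda|\rho$ at $[\alpha,u]$
can thus be written
\[
C_1(\alpha)\vee C_2(u),
\]
where each of $C_1,C_2$ is a clause or the constant true. Its value at
$\plain u$ is $C_1(u|_A)\vee C_2(u)$.

If $\Phi_T$ implies $C_2$, then true is a shadow. Otherwise, some $u_0$
satisfies $\Phi_T$ and falsifies $C_2$. By Lemma~\ref{mix}, $[\alpha,u_0]$
satisfies $\lambda|\rho$ for every feasible $\alpha$. Hence every feasible
$\alpha$ satisfies $C_1$, and $C_1$ is a shadow.
\end{proof}

We now return to $\Phi(B,G)$. A change that is not excluded by any shadow
still contains the whole of $G$.

\begin{lemma}\label{recover}
Let $F$ be built from $\Phi(B,G)$, and let all constraints in $H$ have shadows
under the same thinning. Suppose that $B(\alpha)=1$ and that $\alpha$
satisfies these shadows. Then some restriction extending $\alpha$ turns $F$
into $G$, and each member of $H$ into a constraint implied by at most $t$
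clauses of $G$.
\end{lemma}

\begin{proof}
For an assignment $\beta$ to $X$, let $u_\beta$ consist of $\alpha$, the
values of the gates on $\alpha$, and $\beta$. It satisfies all gate clauses,
and it satisfies $\neg o\vee c$ if and only if $\beta$ satisfies $c$.

The encodings $\plain{u_\beta}$ differ only on the shares $x^m$ with $x\in X$.
Apply the thinning, rename each such $x^m$ as $x$, and give all other
variables their common values in these encodings.

The only constraints of $\Psi$ that some $\plain{u_\beta}$ violates are the
corner constraints of the clauses $\neg o\vee c$. All clauses of $F$ coming
from other constraints are therefore satisfied by the restriction. The
remaining variables of the corner constraint of $\neg o\vee c$ are those of
$c$, and its only violating assignment is the one that falsifies $c$. It
leaves exactly the clause $c$.

Finally, let $\lambda\in H$. If $\beta$ satisfies the at most $t$ clauses
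$c\in G$ with $\neg o\vee c\in\Phi_\lambda$, then $u_\beta$ satisfies
$\Phi_\lambda$ and $\lambda^*$. By the definition of shadow, $\beta$ satisfies
the restriction of $\lambda$.
\end{proof}

We identify a set $S\subseteq A$ with the change that adds the unit clause $a$
for each $a\in S$.

\begin{theorem}\label{clauses}
Let $1\le k\le n$ and $M=\binom nk$, and let $G$ be an unsatisfiable 3-CNF of
size $g$. There are a satisfiable formula $F$ of size $O((n+g)\log^4(2M))$ and
a set $A$ of $n$ of its variables such that $F\cup S$ is unsatisfiable for
every $S\subseteq A$ of size $k$. For every set $H$ of valid clauses of $F$,
at least $M-|H|$ of these sets $S$ satisfy
\[
\Res(F\cup H\cup S)\ \ge\ \Res(G)-O(M^{33}).
\]
The hidden constants are absolute.
\end{theorem}

\begin{proof}
Let $B$ be a circuit of $O(n)$ gates that tests whether at least $k$ inputs
are true, and build $F$ from $\Phi(B,G)$. The feasible assignments are those
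with fewer than $k$ true variables. This proves the first claim.

We may assume $|H|<M$. Take the shadows of Lemma~\ref{clause-shadow}, and let
$\alpha_S$ be the assignment that makes exactly $S$ true. A clause that is
false at $\alpha_S$ and $\alpha_{S'}$ is also false at $\alpha_{S\cap S'}$. If
$S$ and $S'$ are distinct sets of size $k$, the latter assignment is feasible.
Each shadow therefore excludes at most one of the $M$ changes.

For each of the other changes, Lemma~\ref{recover} restricts $F\cup H\cup S$
to $G\cup H'$. Here $H'$ has fewer than $M$ clauses, each implied by at most
$t$ clauses of $G$. These $t$ clauses have at most $3t$ variables. Branching
on them gives a resolution derivation of the implied clause of length
$O(2^{3t})$, which is $O(M^{32})$ because $45\ln2<32$. Deriving all of $H'$ in
this way shows that $\Res(G)\le\Res(G\cup H')+O(M^{33})$.
\end{proof}

There are unsatisfiable 3-CNFs of size $O(g)$ with $\Res(G)=2^{\Omega(g)}$
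\cite{CS88}. Taking for $g$ a sufficiently large multiple of $n$, and using
$M\le2^n$, we obtain the following.

\begin{corollary}\label{resolution}
For all large $n$ and all $1\le k\le n$, there are a satisfiable formula of
size $O(n\log^4(2\binom nk))$ and $\binom nk$ additions of $k$ unit clauses
that make it unsatisfiable, with the following property. After storing any $h$
valid clauses, at least $\binom nk-h$ of the modified instances require
resolution refutations of length at least $2^n$.
\end{corollary}

\subsection{Other Proof Systems}

Resolution plays a small part in the proof. Call a refutation system
\emph{standard} if it has the following properties, for some polynomial $q$.
We write $\|\Gamma\|$ for the size of $\Gamma$.

\begin{enumerate}
\item If $\Gamma$ has a refutation of size $s$, every restriction of $\Gamma$
has one of size at most $q(s+\|\Gamma\|)$.
\item If $\Gamma\cup\Delta$ has a refutation of size $s$, and $\Delta$ has a
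resolution derivation from $\Gamma$ of size $r$, then $\Gamma$ has a
refutation of size at most $q(s+r+\|\Gamma\|)$.
\end{enumerate}

Cutting planes, Frege systems and extended resolution are standard. The
refutation may now introduce new variables, if the system allows it, although
the hint may not.

\begin{theorem}\label{systems}
Fix a standard system, an integer $k\ge1$ and $0<\epsilon\le1$. Suppose that
every formula of size $N$ has a set of $O(N^{k-\epsilon})$ valid clauses with
which every unsatisfiable addition of $k$ unit clauses has a refutation of
size $N^{O(1)}$. Then all unsatisfiable 3-CNFs have refutations of polynomial
size in this system.
\end{theorem}

\begin{proof}
Let $G$ be an unsatisfiable 3-CNF of size $n$, and let $F$ be the formula of
Theorem~\ref{clauses}. Its size is $O(n\log^4n)$, so for large $n$ the assumed
hint $H$ has fewer than $\binom nk$ clauses. By the proof of that theorem,
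some $F\cup H\cup S$ restricts to $G\cup H'$, where $H'$ has a resolution
derivation from $G$ of size $n^{O(k)}$. The first property gives a refutation
of $G\cup H'$ of polynomial size, and the second gives one of $G$.
\end{proof}

Some hardness assumption on the system is unavoidable, since a system with
short refutations of all unsatisfiable formulae needs no hints.

\subsection{Summary}

For formulae of size $N$ and hints made of valid clauses, the worst case is as
follows.

\begin{enumerate}
\item If a constant number $k$ of unit clauses is added, $(2N)^k$ stored
clauses suffice for short resolution refutations, and
$\Omega(N^k/\log^{4k}N)$ are necessary.
\item If any number of unit clauses may be added, either the hint or some
resolution refutation has size $2^{\Omega(N^{1/5})}$. This is
Corollary~\ref{resolution} with $k=\lfloor n/2\rfloor$. For clause learning,
the negative result of \cite{Lib04} thus needs no assumption on the polynomial
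hierarchy.
\item The exponent $k$ cannot be lowered in any standard system, unless that
system has polynomial refutations of all unsatisfiable 3-CNFs.
\end{enumerate}

\section{Integer Programming}

We now consider systems of linear inequalities over 0--1 variables. A negative
literal $\neg x$ stands for $1-x$, and a clause says that the sum of its
literals is at least 1. A change fixes $k$ variables. The hint is a set of
\emph{valid inequalities}: they contain only variables of the program, have
integer coefficients of any magnitude, and hold in all its 0--1 solutions.

We use semantic cutting planes. A refutation is a sequence of linear
inequalities ending with $0\ge1$. Each belongs to the program, or follows over
0--1 assignments from at most two earlier ones. This includes the usual rules
of addition, multiplication and rounding. We write $\CP(\Gamma)$ for the least
number of lines in a refutation. Restrictions do not increase $\CP$.

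Inequalities are better hints than clauses, because one of them can store a
whole row of the table. Consider a program with at most $N$ variables. Given
literals $l_1,\ldots,l_{k-1}$, let $U$ be the set of literals $l$ such that no
solution makes $l_1,\ldots,l_{k-1},l$ true. Then
\[
\sum_{l\in U}l\ \le\ 2N\sum_{i=1}^{k-1}(1-l_i)
\]
is valid. With these at most $(2N)^{k-1}$ inequalities, every change that
leaves no solution is refuted in $O(k)$ lines.

We prove that this saving is essentially the only one. The difficulty is that
a true literal no longer satisfies a long constraint, so the proof of
Lemma~\ref{clause-shadow} does not apply. We use validity instead. In every
block, either parity can be obtained at the cost of the smallest coefficient,
so a valid inequality cannot demand more than that from the block. A random
thinning usually supplies twice as much.

\begin{lemma}\label{cut-shadow}
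For every set $H$ of at most $M$ valid inequalities of $F$, there is a
thinning under which each member of $H$ has a shadow that is a linear
inequality.
\end{lemma}

\begin{proof}
Let $b$ be the number of blocks. Write $\lambda\in H$ as
\[
L+\sum_{i=1}^b\sum_{j=1}^5 w_{ij}\,l_{ij}\ \ge\ \theta,
\]
where $L$ is a linear form in $A$, $l_{ij}$ is a literal on the $j$-th
variable of block $i$, and $w_{ij}\ge0$. Let $\mu_i=\min_j w_{ij}$. Number the
blocks so that $\mu_1\ge\cdots\ge\mu_b$, and let $\mu_{b+1}=0$. The literals
and the numbering depend on $\lambda$.

\medskip\noindent\emph{Choice of the thinning.}
Take a random thinning. Let $\xi_i=1$ if at least two of the four fixed
literals of block $i$ are true, and $\xi_i=-1$ otherwise. The $\xi_i$ are
independent and equal 1 with probability $11/16$, so their mean is $3/8$. Let
$W_r=\xi_1+\cdots+\xi_r$, with $W_0=0$. By Hoeffding's inequality,
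$\Pr[W_r\le0]\le e^{-9r/128}\le e^{-r/15}$. Hence
\[
\Pr[\,W_r\le0\mbox{ for some }r>t\,]\ \le\ 15e^{-t/15}\ <\ 1/M .
\]
Fix a thinning $\rho$ for which this event occurs for no member of $H$.

\medskip\noindent\emph{Reduction to a short inequality.}
Let $\tau\in\{0,\ldots,b\}$ minimize $W_\tau$. Since $W_\tau\le W_0=0$, we
have $\tau\le t$. Let $d_i$ be the total weight of the literals of block $i$
that $\rho$ makes true. Then $d_i-\mu_i\ge\xi_i\mu_i$, and summation by parts
gives
\[
\sum_{i>\tau}(d_i-\mu_i)\ \ge\ \sum_{i>\tau}\xi_i\mu_i
\ =\ \sum_{i>\tau}(W_i-W_\tau)(\mu_i-\mu_{i+1})\ \ge\ 0 .
\]
Let $K=\sum_{i>\tau}\mu_i$. Obtain $\lambda'$ from $\lambda|\rho$ by replacing
the whole contribution of the blocks $i>\tau$ with the constant $K$. In
$\lambda|\rho$ this contribution is always at least $\sum_{i>\tau}d_i\ge K$.
Therefore $\lambda'$ implies $\lambda|\rho$.

We claim that $\lambda'$ is valid for $\Psi$. Given a model of $\Psi$, we
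build a model of $F$ with the same values on $A$. In the first $\tau$ blocks,
follow $\rho$ and set the fifth variable to give the required parity. In every
other block, make all five literals false; if the parity is wrong, make a
literal of least weight true. This model satisfies $\lambda$, and its blocks
$i>\tau$ contribute at most $K$. The claim follows.

\medskip\noindent\emph{The shadow.}
The variables of $\lambda'$ lie in $A\cup T$, where $T$ consists of the
$\tau\le t$ variables of $\Psi$ corresponding to the first $\tau$ blocks. At
$[\alpha,u]$, the inequality $\lambda'$ reads
\[
L_1(\alpha)+L_2(u)\ge\theta
\]
for some affine functions $L_1$ and $L_2$. Let $u_0$ minimize $L_2$ among the
assignments satisfying $\Phi_T$, which exist because $\Phi$ is satisfiable.
Let $\lambda^*$ be $L_1(\alpha)+L_2(u_0)\ge\theta$.

By Lemma~\ref{mix}, every feasible $\alpha$ satisfies $\lambda^*$. If $u$
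satisfies $\Phi_T$ and $\lambda^*$, then
$L_1(u|_A)+L_2(u)\ge L_1(u|_A)+L_2(u_0)\ge\theta$. In other words, $\plain u$
satisfies $\lambda'$, and hence $\lambda|\rho$. Thus $\lambda^*$ is a shadow,
with $\Phi_\lambda=\Phi_T$.
\end{proof}

The circuit used for clauses must be replaced, as its feasible assignments are
described by one inequality. We use instead a hiding set in the sense of
\cite{KW15}: a set of infeasible points such that the segment between any two
of them meets the convex hull of the feasible ones.

\begin{theorem}\label{cuts}
Let $k,n\ge2$ and $M=n^{k-1}$, and let $G$ be an unsatisfiable 3-CNF of size
$g$. There are a satisfiable formula $F$ of size $O((kn+g)\log^4(2M))$ and $M$
sets $S$ of $k$ unit clauses, each making $F$ unsatisfiable, with the
following property. For every set $H$ of valid inequalities of $F$, at least
$M-|H|$ of these sets satisfy
\[
\CP(F\cup H\cup S)\ \ge\ \CP(G)-O(M^{33}).
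\]
\end{theorem}

\begin{proof}
Let $A=\{a_{i,z}\mid 1\le i\le k,\ z\in\mathbb Z_n\}$. For
$s\in\mathbb Z_n^k$, let $\alpha_s$ make exactly
$a_{1,s_1},\ldots,a_{k,s_k}$ true. Let $B$ output 0 precisely on the
assignments $\alpha_s$ with $s_1+\cdots+s_k\ne0$ in $\mathbb Z_n$. This takes
$O(kn)$ gates: check that each of the $k$ groups has exactly one true
variable, compute its position in binary, and add the positions modulo $n$.
Build $F$ from $\Phi(B,G)$. The changes are the sets
$\{a_{1,s_1},\ldots,a_{k,s_k}\}$ for the $M$ tuples $s$ of sum zero. No
feasible assignment satisfies any of them.

Assume $|H|<M$, and take the shadows of Lemma~\ref{cut-shadow}. Let $s\ne s'$
have sum zero. Exchanging a coordinate in which they differ gives tuples $r$
and $r'$ of nonzero sum, and
\[
\alpha_s+\alpha_{s'}=\alpha_r+\alpha_{r'}
\]
as real vectors. A linear inequality that holds at $\alpha_r$ and
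$\alpha_{r'}$ cannot fail at both $\alpha_s$ and $\alpha_{s'}$. Each shadow
therefore excludes at most one change. For each of the others,
Lemma~\ref{recover} restricts $F\cup H\cup S$ to $G\cup H'$, where every
inequality in $H'$ is implied by at most $t$ clauses of $G$.

It remains to derive such an inequality $L\ge\theta$ from these clauses. Order
their at most $3t$ variables. For an assignment $\sigma$ to an initial segment
of them, let $D_\sigma$ be the affine function that counts disagreements with
$\sigma$. For a large enough integer $R$, the inequality
\[
I_\sigma:\qquad L+R\,D_\sigma\ge\theta
\]
says that $L\ge\theta$ holds if the assignment extends $\sigma$. If $\sigma$
assigns all these variables, then either it satisfies the clauses and
$I_\sigma$ is always true, or $I_\sigma$ follows from a clause that $\sigma$
falsifies. Otherwise, $I_\sigma$ follows from $I_{\sigma0}$ and $I_{\sigma1}$.
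For the empty $\sigma$ we obtain $L\ge\theta$, in $O(2^{3t})=O(M^{32})$ lines.
Summing over $H'$ proves the bound.
\end{proof}

The clique--coloring formulae of size $g$ require $2^{g^{\Omega(1)}}$ lines.
Pudl\'ak \cite{Pud97} proved this for the usual rules, and Filmus, Hrube\v s
and Lauria \cite{FHL16} for semantic cutting planes. These formulae can be
taken in 3-CNF: their long clauses contain none of the variables shared by the
two halves of the formula, so splitting them does not affect the interpolation
argument. Taking $g=O(n)$ gives the following.

\begin{corollary}
Fix $k\ge2$. There are 0--1 programs of size $N=O(n\log^4n)$ for which every
set of fewer than $n^{k-1}=\Omega(N^{k-1}/\log^{4(k-1)}N)$ valid inequalities
leaves some unsatisfiable fixing of $k$ variables that requires
$2^{n^{\Omega(1)}}$ lines in semantic cutting planes.
\end{corollary}

\section{Conclusions}

We have analyzed modified instances when the hint consists of consequences of
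the original instance. For a constant number $k$ of added unit clauses, the
worst-case number of constraints to store is $N^k$ for clauses and resolution,
and $N^{k-1}$ for inequalities and cutting planes, up to polylogarithmic
factors. The table of \cite{Lib04} may look like an unrealistic hint, but on
some formulae no choice of learned clauses improves on it. The scope of these
results is limited in three ways.

\begin{enumerate}
\item The hint contains no new variables. Our proofs also apply when the
change fixes all of $A$. In that form, the bounds cannot be extended, for all
$k$, to hints with new variables without proving
$\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Indeed, if the inclusion holds, a
circuit of fixed polynomial size tests feasibility. Its gate clauses, with the
output asserted, refute every infeasible assignment by unit propagation.

\item The hint consists of valid clauses or inequalities. We do not cover
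parity constraints, which can state the value of a sum of shares. Nor do we
cover clauses that remove models, such as those that break symmetries. The
latter are not safe under arbitrary later changes, because unit clauses can
single out any removed model.

\item The formulae are designed to hide their structure, and the constants are
large. The formulae $\Phi(B,G)$ and $F$ impose the same condition on $A$. Yet,
for changes that fix all of $A$, one stored clause suffices for the first,
while the second needs the whole table. The benefit of learning thus depends
on the encoding, and our results do not say where the encodings used in
practice lie between these extremes.
\end{enumerate}

\end{document}
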